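# The OBCGP-UCB Regret Bound: A Counterexample and a Short Proof of a Corrected Version

Claude

*Autonomous unpublished manuscript*

**Abstract**

The objective bound conditional Gaussian process (OBCGP) is a surrogate model that constrains the function value at a candidate optimum location $x_M$. Jeong and Kim (2021, Theorem 1) state a cumulative regret bound for its upper confidence bound rule on a finite domain with noiseless observations. In this paper, we show that the theorem is false as stated: on a two-point instance satisfying its hypotheses, no query rule attains the bound. We then give a short proof of a corrected statement, for objectives drawn from an OBCGP with fixed parameters. The original rule satisfies the original bound up to one explicit remainder. The bound holds with unchanged constants if $x_M$ is in the initial design. It also holds if there is no initial design, $x_M$ is queried first, and the lower bound on its value is nonnegative. Finally, a wider confidence interval gives the same rate without forcing any evaluation.

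## 1. Introduction

Bayesian optimization (BO) searches for the maximum of an expensive function by alternating between fitting a surrogate model and choosing a query point. With a Gaussian process (GP) as the surrogate, the upper confidence bound (UCB) rule has cumulative regret controlled by the maximum information gain (Srinivas et al., 2010). For noiseless observations of a function in a reproducing kernel Hilbert space, Lyu et al. (2019) proved a similar bound, which Iwazaki (2025) sharpened by comparison with an auxiliary noisy model. Several surrogates also use knowledge of the optimal value (Nguyen and Osborne, 2020; Wang et al., 2025). One of them is the OBCGP of Jeong and Kim (2021), whose main theorem asserts that the OBCGP-UCB has essentially the same guarantee as the GP-UCB.

In this paper, we ask how simply that theorem can be proved. **It cannot be proved at full strength, because it is false.** The OBCGP-UCB computes its mean by averaging over the unknown value $f(x_M)$, but computes its width as though that value were known. At $x_M$, its confidence interval therefore has width zero even before $x_M$ is evaluated. Our first counterexample draws the objective from the OBCGP itself. Two further examples show that the statement also fails if the objective is an ordinary GP sample, or if $x_M$ and the lower bound are updated in every round. These examples use only the published statement. We did not have access to its supplementary proof, and we do not locate the error within that proof.

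We then prove corrected statements, assuming a finite domain, noiseless observations, and an objective drawn from an OBCGP with fixed parameters. The main proof keeps the union bound and the optimism step of Srinivas et al. (2010). It bounds the sum of the widths by one Gram–Schmidt computation, a geometric form of the elliptical potential argument (Dani et al., 2008; Srinivas et al., 2010). The simplification is that it needs no noisy posterior, no entropy identity, and no use of the posterior distribution of $f(x_M)$.

## 2. Methodology

### 2.1. Review of a Gaussian Process

Let $\Omega$ be finite, and let $k$ be a kernel with $k(x,x)=k_0>0$ for all $x$. Factor the kernel matrix as $k(x,x')=\langle v_x,v_{x'}\rangle$, with $v_x\in\mathbb R^{|\Omega|}$. A centered GP is then $f(x)=\langle\xi,v_x\rangle$ for a standard Gaussian vector $\xi$.

For $S\subset\Omega$, let $\Pi_S$ be the orthogonal projection onto the span of $\{v_x:x\in S\}$. The posterior mean and standard deviation given $f|_S$ are

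$$\mu_S(x)=\langle\xi,\Pi_Sv_x\rangle,\qquad \sigma_S(x)=\|v_x-\Pi_Sv_x\|.$$

Knowing $f|_S$ is equivalent to knowing $\Pi_S\xi$, and orthogonal components of $\xi$ are independent. Hence, for each fixed $S$,

$$f(x)-\mu_S(x)\sim N(0,\sigma_S^2(x)),\quad\text{independently of } f|_S. \tag{1}$$

### 2.2. Objective Bound Conditional Gaussian Process

Fix $x_M\in\Omega$ and a lower bound $l_p$, and write $W=f(x_M)$. The OBCGP keeps the conditional law of the GP given $W$, but changes the law of $W$. Equivalently,

$$\xi=Wv_{x_M}/k_0+\xi^\perp,$$

where $\xi^\perp$ is standard Gaussian on the orthogonal complement of $v_{x_M}$ and is independent of $W$. Only the component along $v_{x_M}$ has changed, so **Eq.(1) remains true whenever $x_M\in S$.** Jeong and Kim (2021) consider two laws for $W$.

**Case 1.** $W=l_p+Z_M$, where $Z_M\sim\text{exponential}(\lambda)$.

**Case 2.** $W=l_p+(u_p-l_p)Z_M$, where $Z_M\sim\text{beta}(1,\lambda)$ and $u_p>l_p$.

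Their theorem does not name the law of $f$. Since its hypothesis concerns the posterior of $Z_M$, we take $f$ to follow the OBCGP with fixed parameters, in either case. Section 6 treats other readings.

## 3. Inference

Let $S_0\subset\Omega$ be a fixed, possibly empty, initial design, which is not charged to the regret. Put $S_i=S_0\cup\{x_1,\dots,x_i\}$, and let $D_i$ denote the data after $i$ queries. Write $\mu_i,\sigma_i$ for $\mu_S,\sigma_S$ with $S=S_i$, and $\hat\mu_i,\hat\sigma_i$ for the same quantities with $S=S_i\cup\{x_M\}$.

Adding $x_M$ to $S_i$ adds the direction $u_i=v_{x_M}-\Pi_{S_i}v_{x_M}$ to the span. Define $\tau_i(x)=\langle v_x,u_i\rangle/\|u_i\|^2$, with $\tau_i\equiv0$ if $u_i=0$. The projection of $v_x$ increases by $\tau_i(x)u_i$, so

$$\hat\mu_i(x)=\mu_i(x)+\tau_i(x)\big(W-\mu_i(x_M)\big),\qquad \sigma_i^2(x)=\hat\sigma_i^2(x)+\tau_i^2(x)\,\sigma_i^2(x_M). \tag{2}$$

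With $m_i=E[W|D_i]$, the OBCGP posterior mean is therefore

$$\tilde\mu_i(x)=\mu_i(x)+\tau_i(x)\big(m_i-\mu_i(x_M)\big)=\hat\mu_i(x)-\tau_i(x)(W-m_i). \tag{3}$$

## 4. Acquisition Function for the OBCGP

For $\delta\in(0,1)$, set

$$\tilde\beta_i=2\log\frac{|\Omega|i^2\pi^2}{6\delta},\qquad \gamma_i=\max\big\{P(W<m_{i-1}|D_{i-1}),\ P(W>m_{i-1}|D_{i-1})\big\}.$$

Using $Z_M$ in place of $W$ gives the same $\gamma_i$. With $\beta_i=\tilde\beta_i-2\log(1-\gamma_i)$, the OBCGP-UCB selects

$$x_i=\operatorname*{argmax}_{x\in\Omega}\ \tilde\mu_{i-1}(x)+\beta_i^{1/2}\hat\sigma_{i-1}(x). \tag{4}$$

We call the maximized quantity the index, and break ties in a fixed order. If $x_{opt}$ maximizes $f$ on $\Omega$, the regrets are $r_i=f(x_{opt})-f(x_i)$ and $R_n=\sum_{i\le n}r_i$.

For $\gamma\in[0,1)$, put $\bar\beta_n=\tilde\beta_n-2\log(1-\gamma)$ and

$$B_n=\sqrt{\bar\beta_nC_1n\eta_n},\qquad C_1=\frac{8k_0}{\log(1+k_0^{-2})},\qquad \eta_n=\max_{A\subset\Omega,\,|A|=n}\frac12\log\det\Big(\mathbf I+\frac{K(A,A)}{k_0^3}\Big),$$

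where $K(A,A)$ is the kernel matrix on $A$. For $n>|\Omega|$, we set $\eta_n=\eta_{|\Omega|}$. Allowing repeated points in $A$ can only increase $\eta_n$, so our upper bounds also hold under that convention.

**Claim** (Jeong and Kim, 2021, Theorem 1). *If $\gamma_i\le\gamma<1$ for all $i$, then the rule in Eq.(4) satisfies $R_n\le B_n$ with probability at least $1-\delta$.*

## 5. Regret Bounds

We first show that no choice of acquisition function makes the Claim true. The *two-point model* has $\Omega=\{0,1\}$, $x_M=1$, $S_0=\emptyset$, $\lambda=1$, and the stationary kernel $k(x,x')=k_0\max(0,1-|x-x'|)$.

**Theorem 1.** *In the two-point model, let $k_0=10^{-4}$, $l_p=-1$, and $\delta=0.1$. Take either Case 1, or Case 2 with $u_p=1$. For every query rule, the hypothesis of the Claim holds with $\gamma=1-1/e$, but*

$$P(R_1>B_1)>0.17>\delta.$$

All proofs are in the Supplementary Materials below. The failure occurs in the first round and for every rule, so it cannot be removed by a variational approximation, a different width, or later parameter updates. The Claim needs an extra term or an extra hypothesis. The next theorem gives both kinds of correction.

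**Theorem 2.** *Let $\Omega$ be finite, let $f$ follow the OBCGP with fixed parameters and noiseless observations, and suppose that $\gamma_i\le\gamma<1$ for all $i$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $n\ge1$.*

*(a) The rule in Eq.(4) satisfies*

$$R_n\le B_n+\sum_{i=1}^n\Delta_i,\qquad \Delta_i=\big(\tau_{i-1}(x_{opt})-\tau_{i-1}(x_i)\big)(W-m_{i-1}).$$

*(b) If $x_M\in S_0$, the rule in Eq.(4) satisfies $R_n\le B_n$.*

*(c) If $S_0=\emptyset$, $x_1=x_M$, and Eq.(4) is used for $i\ge2$, then $R_n\le B_n+2\max(0,-l_p)$. In particular, $R_n\le B_n$ when $l_p\ge0$.*

The proof uses the hypothesis on $\gamma_i$ only through $\tilde\beta_i\le\beta_i\le\bar\beta_n$ for $i\le n$. It applies to any integrable law of $W$ on $[l_p,\infty)$. It also applies if $m_i$ in Eq.(3) and in the remainder is replaced by any function of $D_i$, such as a variational mean. By Theorem 1, the additive term in (c) cannot be dropped.

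Once $x_M$ has been evaluated, the OBCGP posterior equals the GP posterior. Thus, parts (b) and (c) recover the constants of the Claim by removing the uncertainty in $W$. Alternatively, we can leave $W$ latent and widen the interval. Let $h=p/\varphi$, where $p$ is the density of $W$ and $\varphi$ is the $N(0,k_0)$ density.

**Theorem 3.** *Under the assumptions of Theorem 2, with exact posterior means, choose $L\ge1$ such that $P(h(W)>L)\le(1-\gamma)\delta/2$. Put $b_i=\bar\beta_i+2\log(2L)$, and select*

$$x_i=\operatorname*{argmax}_{x\in\Omega}\ \tilde\mu_{i-1}(x)+2b_i^{1/2}\sigma_{i-1}(x).$$

*Then, with probability at least $1-\delta$, we have $R_n\le2\sqrt{b_nC_1n\eta_n}$ for all $n\ge1$.*

Such an $L$ exists because $h(W)$ is almost surely finite. It depends on the prior, $\gamma$, and $\delta$, but not on $n$. This bound therefore has the same order in $n$ as $B_n$.

## 6. Behavior of the OBCGP-UCB

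### 6.1. Fixed Parameters

Theorem 1 uses a negative lower bound and a small kernel variance. The rule in Eq.(4) fails without these features too, so the prescribed first query in Theorem 2(c) cannot be omitted.

**Proposition 1.** *In the two-point model, take Case 1 with $k_0=1$ and $l_p=0$, and use Eq.(4). The hypothesis of the Claim holds with $\gamma=1-1/e$, and:*

*(a) For $\delta=\pi^2e^{-17}/3$, we have $P(R_1>B_1)>20\delta$.*

*(b) For every $\delta$, we have $R_n/B_n\to\infty$ with probability greater than $0.01$. This remains true when the same algorithm is run on $f\sim GP(0,k)$.*

### 6.2. Updated Parameters

In their implementation, Jeong and Kim (2021) raise $l_p$ to the best observed value and re-estimate $x_M$. The model requires $f(x_M)>l_p$ almost surely, so $x_M$ must be an unevaluated point. The rule then never repeats a query, and it eventually pays for every poor point in the domain.

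**Proposition 2.** *Let $f$ be continuous and nonconstant on $[0,1]$. Take $\Omega=\{1/N,2/N,\dots,1\}$, $k(x,x')=e^{-(x-x')^2/2}$, and an initial design of fixed size $n_0\ge1$. Use Eq.(4) with the exact Case 1 posterior. Before each round, reset $l_p$ to the best observed value and move $x_M$ to any unevaluated point of $\Omega$. Then $\gamma_i\le\gamma=1-1/e$ in all $n=N-n_0$ rounds, and for every fixed $\delta$, $R_n/B_n\to\infty$ as $N\to\infty$.*

Consequently, if $f$ is random with almost surely continuous, nonconstant paths, the probability that the claimed bound fails tends to one. This includes a GP sample with the same kernel.

## 7. Conclusion

In this paper, we showed that the published regret bound for the OBCGP-UCB is false as stated. For a finite domain and an objective drawn from an OBCGP with fixed parameters, a three-step proof gives the bound with one remainder, whose terms vanish once $x_M$ has been evaluated. A wider interval gives the same rate without a forced evaluation. Our positive results do not cover re-estimated parameters, and our counterexamples do not bear on the empirical findings of Jeong and Kim (2021).

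## References

Dani, V., Hayes, T. P., and Kakade, S. M. (2008). Stochastic linear optimization under bandit feedback. In *Conference on Learning Theory*.

Iwazaki, S. (2025). Gaussian process upper confidence bound achieves nearly optimal regret in noise-free Gaussian process bandits. *arXiv:2502.19006*.

Jeong, T. and Kim, H. (2021). Objective bound conditional Gaussian process for Bayesian optimization. In *International Conference on Machine Learning*, PMLR 139:4819–4828.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3):307–358.

Lyu, Y., Yuan, Y., and Tsang, I. W. (2019). Efficient batch black-box optimization with deterministic regret bounds. *arXiv:1905.10041*.

Nguyen, V. and Osborne, M. A. (2020). Knowing the what but not the where in Bayesian optimization. In *International Conference on Machine Learning*.

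Srinivas, N., Krause, A., Kakade, S. M., and Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. In *International Conference on Machine Learning*. Long version: *arXiv:0912.3995*.

Wang, H., Branke, J., and Poloczek, M. (2025). Respecting the limit: Bayesian optimization with a bound on the optimal value. *Transactions on Machine Learning Research*.

## Supplementary Materials

### A. Proof of Theorem 1

In the two-point model, $f(0)\sim N(0,k_0)$ is independent of $W=f(1)$. Until the point $1$ is evaluated, the posterior of $W$ equals its prior. During that time, $\gamma_i=1-1/e$ in Case 1, and $\gamma_i=1/2$ in Case 2, where $W$ is uniform. Afterward, $\gamma_i=0$. This verifies the hypothesis.

Since $\eta_1=\frac12\log(1+k_0^{-2})$, we have $C_1\eta_1=4k_0$. Also, $\bar\beta_1=2\log(\pi^2/0.3)+2<9$. Hence

$$B_1=2\sqrt{\bar\beta_1k_0}<0.06.$$

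The first query is made without data, so it is independent of $f$.

- If $x_1=0$, then $R_1\ge0.06$ on the event $\{f(0)\le0,\ W\ge0.06\}$. This event has probability $\frac12e^{-1.06}>0.17$ in Case 1 and $0.235$ in Case 2.
- If $x_1=1$, then $R_1\ge0.06$ on the event $\{f(0)\ge0,\ W\le-0.06\}$. This event has probability $\frac12(1-e^{-0.94})>0.30$ in Case 1 and $0.235$ in Case 2.

A randomized rule averages these two possibilities. ∎

### B. Proof of Theorem 2

Write $s_i=\sigma_{i-1}(x_i)$. By Eq.(2), $\hat\sigma_{i-1}(x_i)\le s_i\le\sqrt{k_0}$.

**Step 1: Confidence.** Fix $i$, $x$, and a sequence $y_1,\dots,y_{i-1}\in\Omega$, and let $S=S_0\cup\{y_1,\dots,y_{i-1},x_M\}$. The event that the first $i-1$ queries equal this sequence is determined by $f|_S$. By Eq.(1), conditionally on that event, $f(x)-\hat\mu_{i-1}(x)$ is $N(0,\hat\sigma_{i-1}^2(x))$.

We have $P(|N(0,1)|>c)\le e^{-c^2/2}$ and $\sum_i|\Omega|e^{-\tilde\beta_i/2}=\delta$. Average over the sequences, take a union bound over $i$ and $x$, and use $\tilde\beta_i\le\beta_i$. With probability at least $1-\delta$,

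$$|f(x)-\hat\mu_{i-1}(x)|\le\beta_i^{1/2}\hat\sigma_{i-1}(x)\quad\text{for all } i \text{ and } x. \tag{5}$$

**Step 2: Optimism.** Suppose that Eq.(5) holds and that round $i$ uses Eq.(4). Dropping the subscript $i-1$, and applying Eqs.(5), (3), and (4) in turn,

$$\begin{aligned}
r_i&\le\hat\mu(x_{opt})-\hat\mu(x_i)+\beta_i^{1/2}\big(\hat\sigma(x_{opt})+\hat\sigma(x_i)\big)\\
&=\tilde\mu(x_{opt})-\tilde\mu(x_i)+\beta_i^{1/2}\big(\hat\sigma(x_{opt})+\hat\sigma(x_i)\big)+\Delta_i\\
&\le2\beta_i^{1/2}s_i+\Delta_i.
\end{aligned}\tag{6}$$

**Step 3: Volume.** The queries $x_i$ with $i\le n$ and $s_i>0$ are distinct. Let $A$ be their set. For these $i$, put $w_i=(k_0^{-3/2}v_{x_i},\,e_i)$, where the $e_i$ are orthonormal. The Gram matrix of the $w_i$ is $\mathbf I+K(A,A)/k_0^3$.

By Gram–Schmidt, its determinant is the product of the squared distances from each $w_i$ to the span of its predecessors. The first block contributes at least $s_i^2/k_0^3$ to this squared distance, and the second at least $1$. The same formula shows that adding points to $A$ cannot decrease the determinant, so the determinant is at most $e^{2\eta_n}$. Thus,

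$$e^{2\eta_n}\ \ge\ \prod_{i\le n}\big(1+s_i^2/k_0^3\big)\ \ge\ (1+k_0^{-2})^{\sum_{i\le n}s_i^2/k_0}.$$

The last step is Bernoulli's inequality $1+tc\ge(1+c)^t$, with $t=s_i^2/k_0\in[0,1]$ and $c=k_0^{-2}$. Taking logarithms gives $\sum_{i\le n}s_i^2\le C_1\eta_n/4$. By the Cauchy–Schwarz inequality, every query sequence satisfies

$$2\sum_{i\le n}s_i\le\sqrt{C_1n\eta_n}. \tag{7}$$

Summing Eq.(6), and using $\beta_i\le\bar\beta_n$ and Eq.(7), proves (a).

If $x_M\in S_{i-1}$, then $u_{i-1}=0$ and so $\Delta_i=0$. This proves (b), and it handles the rounds $i\ge2$ in (c).

For the first round in (c), we have $s_1=\sqrt{k_0}\ge\hat\sigma_0(x_{opt})$. Also, $\hat\mu_0(x_{opt})=aW$, where $a=k(x_{opt},x_M)/k_0\in[-1,1]$. By Eq.(5) and $W\ge l_p$,

$$r_1\le(a-1)W+\beta_1^{1/2}s_1\le2\max(0,-l_p)+2\beta_1^{1/2}s_1.$$

Summing as before proves (c). ∎

### C. Proof of Theorem 3

Let $P$ and $Q$ be the laws of $\xi$ under the OBCGP and the ordinary GP, so that $dP/dQ=h(W)$. The query rule is a fixed function of the data and can be run under either law. Define

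$$F=\big\{|f(x)-\mu_{i-1}(x)|>b_i^{1/2}\sigma_{i-1}(x)\text{ for some } i \text{ and } x\big\}.$$

Under $Q$, Eq.(1) holds for every $S$. Step 1 above, without adding $x_M$ to $S$, gives

$$Q(F)\le\sum_i|\Omega|e^{-b_i/2}=\frac{(1-\gamma)\delta}{2L}.$$

Therefore, $P(F)\le P(h(W)>L)+L\,Q(F)\le(1-\gamma)\delta$.

We control the posterior means by the first-exit argument used in the classical maximal inequalities of Lévy and Ottaviani. Let $I_i$ be the closed interval with center $\mu_{i-1}(x_M)$ and radius $b_i^{1/2}\sigma_{i-1}(x_M)$. Let $T$ be the first $i$ with $m_{i-1}\notin I_i$. The event $\{T=i\}$ is determined by $D_{i-1}$.

Given $D_{i-1}$, each of the events $W\ge m_{i-1}$ and $W\le m_{i-1}$ has probability at least $1-\gamma$. On $\{T=i\}$, one of them forces $W\notin I_i$, and hence $F$. Thus $P(T=i)\le P(F,\,T=i)/(1-\gamma)$. Summing over $i$,

$$P\big(F\cup\{T<\infty\}\big)=P(T<\infty)+P(F,\,T=\infty)\le\frac{P(F)}{1-\gamma}\le\delta.$$

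Outside this event, Eqs.(3) and (2) give

$$|\tilde\mu_{i-1}(x)-\mu_{i-1}(x)|\le b_i^{1/2}|\tau_{i-1}(x)|\,\sigma_{i-1}(x_M)\le b_i^{1/2}\sigma_{i-1}(x).$$

Hence $|f-\tilde\mu_{i-1}|\le2b_i^{1/2}\sigma_{i-1}$ on $\Omega$ for all $i$. The selection rule now gives

$$f(x_{opt})\le\tilde\mu_{i-1}(x_i)+2b_i^{1/2}s_i\le f(x_i)+4b_i^{1/2}s_i.$$

Sum over $i\le n$, and apply $b_i\le b_n$ and Eq.(7). ∎

### D. Proof of Proposition 1

As in Section A, $\gamma_i=1-1/e$ until the point $1$ is evaluated, and $\gamma_i=0$ afterward. While that point is unevaluated, its index is $E[W]=1$. The initial index of the point $0$ is $\beta_1^{1/2}>\sqrt2$, so $x_1=0$.

(a) Here $\bar\beta_1=36$ and $B_1=12$. Hence

$$P(R_1>B_1)\ge P\big(f(0)\le0,\ W>12\big)=\tfrac12e^{-12}=\frac{3e^5}{2\pi^2}\,\delta>20\delta.$$

(b) After the first round, the index of the point $0$ is $f(0)$. On the event $\{1<f(0)<W\}$, the rule stays at $0$ forever, and $R_n=n(W-f(0))$. Meanwhile $\eta_n\le\log(1+n)$, even if repeated points are allowed, so $B_n=o(n)$.

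Let $\Phi$ be the standard normal distribution function. Under the OBCGP, this event has probability $\int_1^\infty e^{-z}\,d\Phi(z)=e^{1/2}(1-\Phi(2))>0.03$. Under the GP, it has probability $\frac12(1-\Phi(1))^2>0.01$. ∎

### E. Proof of Proposition 2

We use two published results, which are needed only in this section.

1. If a real random variable $X$ has a log-concave density, then $P(X\ge EX)\ge1/e$ (Lovász and Vempala, 2007). This is a form of Grünbaum's inequality.
2. For the squared exponential kernel with $k_0=1$, the maximum of $\frac12\log\det(\mathbf I+K(A,A))$ over $n$-point sets $A\subset[0,1]$ is $O(\log^2n)$ (Srinivas et al., 2010, Theorem 5).

Consider any round. The kernel is strictly positive definite and $x_M$ is unevaluated, so the data have a nonsingular Gaussian law given $W$, with mean linear in $W$ and covariance independent of $W$. The likelihood of $W$ is therefore log-concave. Multiplying by the exponential prior gives a log-concave posterior density on $(l_p,\infty)$. The first result, applied to $W$ and $-W$, yields $\gamma_i\le1-1/e$.

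The index of $x_M$ is $m_{i-1}>l_p$, whereas the index of any evaluated point $x$ is $f(x)\le l_p$. Thus, no evaluated point is selected, and the $n=N-n_0$ queries exhaust $\Omega\setminus S_0$. By convergence of Riemann sums,

$$\frac{R_n}{N}\ \longrightarrow\ \max_{[0,1]}f-\int_0^1f(x)\,dx\ >\ 0.$$

On the other hand, $\bar\beta_n=O(\log N)$, and the second result gives $B_n=O\big(\sqrt{N\log^3N}\big)=o(N)$. ∎
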